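\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\gauge}[1]{\|#1\|_{\cT}}

\title{Inverse Probability Weighting for Clustered Data:\\ One Reweighting Attains the Minimax Exponent\\ of Every Categorical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent observations, inverse probability weighting (IPW) directs a generalised posterior to the Kullback--Leibler (KL) projection of a target population. We determine how accurately this projection can be learned when observations are dependent within clusters. For categorical data, every smooth parametric model defines a convex gauge $\|\cdot\|$ on the excess weights $w-1$. We prove that the best rate from $n$ clusters has the exponent of $n^{-1/(2\max\{1,\|w-1\|\})}$. One explicit signed reweighting attains this exponent for all models simultaneously, and estimating the weights adds their error without amplifying it. Every monotone norm occurs as the gauge of some model. Dirichlet--multinomial models admit root-$n$ inference exactly when all selection probabilities are at least one half, and the same holds for Gaussian linear mixed models with continuous data. Random-intercept logistic regression has a critical selection probability in $[1/2,1)$. A two-class mixture admits no polynomial rate, however mild the selection.
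\end{abstract}

\noindent\textbf{Keywords:} Generalised Bayes; Inverse Probability Weighting; multilevel models; minimax rates.

\section{Introduction}

In this article we ask whether the post-Bayesian argument for IPW survives dependence. \citet{thomas} justify IPW as a change of target: weighting the log-likelihood of a biased sample makes the posterior concentrate at the KL projection of the population of interest, whether or not the model is correct. Their argument needs a log-likelihood that is a sum over individuals, and they leave dependent data open. The question already arises for patients within hospitals or repeated measurements on a person. Once a random effect is integrated out, the likelihood of a cluster has no separate factor for each member.

We answer the question for clusters of categorical observations whose members are selected independently, with probabilities that may depend on the outcome. The KL projection can always be learned, but the rate can be far slower than root-$n$. The model affects the optimal exponent only through one convex set of weights. In the interior of this set the rate is root-$n$, and outside it the exponent decreases in inverse proportion to the gauge of the set. The lower bound applies to every statistical procedure. The matching upper bound comes from a generalised posterior whose weights depend only on $n$ and the selection probabilities, so the analyst never needs to find the convex set.

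\section{Background}

Weighting multilevel models is a long-standing problem in survey statistics. The stagewise methods of \citet{pfeffermann} and \citet{rabe} need large within-cluster samples for consistency under general informative selection. \citet{savitsky} develop a pseudo-Bayesian approach. Weighted pairwise likelihood \citep{rao,lumley} is consistent with small clusters. However, as \citet{lumley} point out, under misspecification it estimates the population pairwise-likelihood parameter, which differs from the KL projection. Generalised Bayes \citep{bissiri} allows any loss, but does not identify the best loss for this target.

Selection within a cluster is binomial thinning. The instability of its inverse below probability one half is familiar from species sampling \citep{good} and photon counting \citep{kiss}, and \citet{osw} stabilise the inverse by smoothing. The closest results to ours are those of \citet{psw} and \citet{pw}. They show that the probability of a zero count, under thinning with probability $p$, has minimax rate $n^{-\frac12\min\{1,p/(1-p)\}}$ up to logarithms. Building on \citet{donoho}, the second paper also reduces the rate for any one linear functional to a modulus of continuity, which is then evaluated problem by problem. \citet{jana} estimate an entire count distribution, at a logarithmic rate. We show that the exponent has the same form for all models, any number of types and unequal selection probabilities, and that a single reweighting attains it.

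Several of our tools are borrowed. Laguerre polynomials appear in the species-sampling work just cited. In quantum optics they turn photon loss into multiplication by a Gaussian, which can be inverted with a spectral cut-off \citep{aubry}. Laguerre expansions of tempered distributions go back to \citet{guillemot}, and our convexity argument is the classical one for the domain of a Laplace transform \citep[Chapter VIII]{schwartz}. Our lower bound starts from the two-point duality emphasised by \citet{pw}.

Section~\ref{sec:methods} constructs the posterior, Section~\ref{sec:theory} states the general theory, and Section~\ref{sec:results} applies it to standard models. Assumptions and complete proofs are in the appendices.

\section{Methods}\label{sec:methods}

\subsection{Selection within Clusters}

Each individual has one of $J$ types, recording both outcome and covariates. A cluster is described by its type counts $K\in\N^J$, where $0\in\N$. The clusters $K_1,\dots,K_n$ are independent draws from an unknown law $Q$. An individual of type $j$ is selected with probability $1/w_j<1$, independently of all others. We observe the selected counts $Y_1,\dots,Y_n$, some of which may be zero. Unselected individuals leave no record, so cluster sizes are not observed. We write $\lambda=w-1$ for the vector of excess weights, $|k|=\sum_jk_j$ and $\br k=1+|k|$. Products, quotients and inequalities of vectors are coordinatewise.

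The working model has log-likelihood $\ell_\theta(k)=\log p_\theta(k)$, with $\theta\in\Theta\subset\R^d$. It may describe the whole count vector or condition on $|k|$, and it need not be correct. The target is the KL projection $\theta_Q$, which minimises $\cL_Q(\theta)=-\E_Q\ell_\theta(K)$.

\subsection{Generalised Bayes with Signed Weights}

Let $B_wg(k)=\E[g(Y)\mid K=k]$. This operator is triangular and invertible. In multi-index notation its inverse is
\[
 U_wh(y)=\sum_{k\le y}\binom yk w^k(1-w)^{y-k}h(k).
\]
Thus $U_w\ell_\theta$ is the only function of an observed cluster that is unbiased for $\ell_\theta(K)$ under every $Q$. For linear $h$ it equals $h(wy)$, which is ordinary IPW. For nonlinear $h$ it can be very unstable. The shrinkage factor $h(k)=1/(k+1)$, for example, has
\[
 U_wh(y)=\frac{1-(1-w)^{y+1}}{w(y+1)},
\]
which exceeds $76{,}000$ at $w=5$ and $y=10$.

To regularise the inverse, let $L_k(x)=\sum_{i\le k}\binom ki(-x)^i/i!$ be the product Laguerre polynomial. Fix a smooth function $\phi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $n\ge2$, define
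\begin{equation}\label{eq:weights}
 \omega_n(k,y)=\int_{[0,\infty)^J}\phi(\lambda\cdot x-\log n)\,L_k(x)L_y(wx)\,e^{-|x|}\,dx .
\end{equation}
For a prior $\Pi$, our posterior is
\begin{equation}\label{eq:post}
 \Pi_n(d\theta)\propto\Pi(d\theta)\prod_{i=1}^n\ \prod_{k\in\N^J}p_\theta(k)^{\omega_n(k,Y_i)} .
\end{equation}
Each observed cluster is replaced by a signed combination of possible complete clusters. Writing $W_nh(y)=\sum_k\omega_n(k,y)h(k)$, the empirical risk is $\cL_n(\theta)=-n^{-1}\sum_iW_n\ell_\theta(Y_i)$. The series converges because $\omega_n(k,y)$ decreases faster than every power of $\br k$.

\subsection{Effective Data Size}

Call $\mu\in[0,\infty)^J$ \emph{tame} if, for every multi-index $\alpha\ne0$, there are $C$ and $r$ with
\[
 |U_{1+\mu}\partial_\theta^\alpha\ell_\theta(y)|\le C\br y^r\qquad(\theta\in\Theta,\ y\in\N^J).
\]
Let $\cT$ be the set of tame vectors, and put
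\begin{equation}\label{eq:gauge}
 \gauge\mu=\inf\{t>0:\mu/t\in\cT\}\in[0,\infty],
 \qquad s_*=\frac1{\max\{1,\gauge{w-1}\}} .
\end{equation}
We shall see that, on the scale of exponents, the selected sample is worth $n^{s_*}$ complete clusters.

\section{Theoretical Properties}\label{sec:theory}

Assumptions~\ref{A:smooth}--\ref{A:prior} of Appendix~\ref{app:assump} hold throughout this section. They require a smooth identifiable model on a compact convex set, polynomially bounded derivatives, and a positive prior density.

Let $\cQ(r,M)$ consist of the laws $Q$ that have a point $\theta_Q\in\Theta$ with
\begin{equation}\label{eq:class}
 \E_Q\br K^r\le M,\qquad \nabla\cL_Q(\theta_Q)=0,\qquad
 \cL_Q(\theta)-\cL_Q(\theta_Q)\ge|\theta-\theta_Q|^2/M\quad(\theta\in\Theta).
\end{equation}
We always take $r$ large enough for the derivatives in use to be integrable. A \emph{procedure} is a data-dependent distribution $\widehat\Pi_n$ on $\Theta$; point estimators are included as point masses. It \emph{attains the rate} $\epsilon_n$ if there is an $r$ such that, for every $M$,
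\[
 \lim_{R\to\infty}\limsup_{n\to\infty}\sup_{Q\in\cQ(r,M)}
 \E\,\widehat\Pi_n\bigl(|\theta-\theta_Q|>R\epsilon_n\bigr)=0 .
\]

\begin{thm}[Geometry of the tame weights]\label{thm:geometry}
The set $\cT$ contains $0$, is convex, and is downward closed in $[0,\infty)^J$. Conversely, every compact, convex, downward closed subset of $[0,\infty)^J$ with nonempty interior is the set $\cT$ of a one-parameter model satisfying Assumptions~\ref{A:smooth} and~\ref{A:ident}.
\end{thm}

\noindent\emph{Proof sketch.} In Laguerre coordinates, $U_{1+\mu}$ is multiplication by $e^{\mu\cdot x/2}$ followed by a dilation. Tameness is therefore a condition on the domain of a Laplace transform. Appendix~\ref{app:geometry} has the details.

\begin{thm}[The minimax exponent]\label{thm:main}
Let $s_*$ be defined by \eqref{eq:gauge}.
\begin{enumerate}
\item[(i)] The posterior \eqref{eq:post} attains $n^{-s/2}$ for every $s\in(0,1]$ with $s(w-1)\in\cT$, and in particular for every $s\in(0,s_*)$. It attains $1/\log n$ in all cases.
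\item[(ii)] No procedure attains $n^{-s/2}$ for any $s>s_*$.
\end{enumerate}
\end{thm}

\noindent\emph{Proof sketch.} When $s\lambda$ is tame, the cut-off in \eqref{eq:weights} gives bias $O(n^{-s/2})$ and summands of size $O(n^{(1-s)/2})$. The same cut-off therefore balances bias and variance for every $s$. Conversely, a procedure with rate $n^{-s/2}$ limits how far an undetectable perturbation of $Q$ can move the target. Applying this limit on the slab $\lambda\cdot x\approx\log n$, for each $n$, shows that $s'\lambda$ is tame for all $s'<s$. The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{remark}[An odds-ratio law]
Suppose everyone is selected with the same probability $p$. Define the model's critical probability $p_c\in[0,1]$ by $p_c/(1-p_c)=\gauge{(1,\dots,1)}$. Then
\[
 s_*=\min\left\{1,\ \frac{p/(1-p)}{p_c/(1-p_c)}\right\}.
\]
The point where root-$n$ inference fails thus determines the exponent at every smaller $p$. By Theorem~\ref{thm:geometry}, every $p_c\in(0,1)$ occurs.
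\end{remark}

\begin{thm}[Asymptotic normality]\label{thm:normal}
Suppose $\gauge{w-1}<1$. Let $Q\in\cQ(r,M)$ with $r$ sufficiently large and $\theta_Q$ interior, and let $\hat\theta_n$ minimise $\cL_n$. Put $I=\nabla^2\cL_Q(\theta_Q)$ and $\Omega=\operatorname{Cov}\{U_w\nabla\ell_{\theta_Q}(Y)\}$. Then
\[
 \sqrt n(\hat\theta_n-\theta_Q)\xrightarrow d\mathcal N(0,I^{-1}\Omega I^{-1}),
\]
and the posterior law of $\sqrt n(\theta-\hat\theta_n)$ converges to $\mathcal N(0,I^{-1})$ in total variation, in probability.
\end{thm}

Credible sets therefore generally need a sandwich correction, as in \citet{thomas}.

\begin{thm}[Plug-in weights]\label{thm:plugin}
Let $s\in(0,1]$ and $s(w-1)\in\cT$. Suppose $\hat w$ is independent of the clusters and $|\hat w-w|=O_P(\delta_n)$ uniformly over each $\cQ(r,M)$, where $\delta_n\to0$. The posterior \eqref{eq:post} computed with $\hat w$ attains $n^{-s/2}+\delta_n$.
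\end{thm}

\noindent\emph{Proof sketch.} In Theorem~\ref{thm:normal} the cut-off is asymptotically negligible. In Theorem~\ref{thm:plugin}, thinning with $w$ and inverting with $\hat w$ nearly cancel in expectation. Both arguments are given in Appendix~\ref{app:plugin}.

\begin{remark}
The weight $w_j$ is the individual-level density ratio divided by the overall sampling fraction. If an auxiliary sample of size $m\to\infty$ estimates both with error $O_P(m^{-1/2})$, the rate is $n^{-s/2}+m^{-1/2}$, with no restriction on $m/n$.
\end{remark}

\section{Results}\label{sec:results}

If the model treats individuals as independent given $|k|$, its scores are linear in $k$. Its gauge is then zero, and we recover the root-$n$ rate of ordinary IPW. The next three theorems, proved in Appendix~\ref{app:examples}, show how latent variables change this. In each, $\Theta$ is any compact convex set with nonempty interior inside the stated parameter range.

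\subsection{Dirichlet--Multinomial Model}

Each cluster draws type probabilities from a Dirichlet law with parameter $\theta\in(0,\infty)^J$, $J\ge2$, and its members are independent given these probabilities. The case $J=2$ is the beta--binomial model.

\begin{thm}\label{thm:dm}
For this model $\cT=[0,1]^J$. The rate $n^{-s_*/2}$ is attained, with $s_*=1/\max\{1,\max_jw_j-1\}$. Root-$n$ inference is possible if and only if every selection probability is at least $1/2$.
\end{thm}

If the least likely type is selected with probability $1/5$, the optimal exponent is that of $n^{-1/8}$.

\subsection{Logistic Regression with a Random Intercept}

A type is a pair $(v,o)$. The outcome $o$ is binary, and $v$ ranges over a finite spanning set of covariate vectors with first coordinate $1$. Given a cluster effect $u\sim\mathcal N(0,\tau^2)$, outcomes are independent with log-odds $v^\top\beta+u$. The parameter is $(\beta,\tau)$ with $\tau>0$. We give the covariates a uniform working distribution, which does not affect the posterior.

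\begin{thm}\label{thm:logit}
For this model there is a finite $C$ with $\max_j\mu_j\le\gauge\mu\le C\max_j\mu_j$. Hence $1/2\le p_c<1$, and the optimal exponent is positive at all selection probabilities.
\end{thm}

\subsection{Latent Classes}

Let $J=2$, fix $q\in(1/2,1)$, and for $\theta\in(0,1)$ set
\[
 p_\theta(k)=\binom{|k|}{k_1}\bigl\{\theta q^{k_1}(1-q)^{k_2}+(1-\theta)(1-q)^{k_1}q^{k_2}\bigr\}.
\]

\begin{thm}\label{thm:latent}
For this model $\cT=\{0\}$. Whatever the weights $w_j>1$, the posterior \eqref{eq:post} is uniformly consistent, but no procedure attains a polynomial rate.
\end{thm}

\subsection{Gaussian Linear Mixed Models}

The method also settles the standard model for continuous outcomes. An individual is now $x=(o,v,\tilde v)$, with real outcome $o$ and unrestricted covariate vectors $v,\tilde v$, except that $\tilde v_1=1$. The model is $o=v^\top\beta+\tilde v^\top u+\varepsilon$, with a cluster effect $u\sim\mathcal N(0,D)$ and independent errors $\varepsilon\sim\mathcal N(0,\sigma^2)$. The parameter $(\beta,D,\sigma^2)$ ranges over a compact convex set with nonempty interior on which $D\succ0$ and $\sigma^2>0$.

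Selection has known measurable probability $1/w(x)$, with $1<\bar w:=\sup_xw(x)<\infty$. For a cluster $\mathbf x$, we use $\br{\mathbf x}=1+\sum_i(1+|x_i|)$ in place of $\br K$ in \eqref{eq:class}.

\begin{thm}\label{thm:lmm}
Let $s_*=1/\max\{1,\bar w-1\}$. The generalised posterior built from the weighted log-likelihood \eqref{eq:cont} attains $n^{-s_*/2}$. No procedure attains $n^{-s/2}$ for any $s>s_*$.
\end{thm}

Appendix~\ref{app:lmm} gives the construction and the proof.

\subsection{Network Statistics}

The weights \eqref{eq:weights} remain useful when clusters overlap. Consider a fixed graph on $n$ vertices with maximum degree $\Delta$, and suppose $N=n/(\Delta+1)^2\ge2$. Vertex $i$ has type $j(i)$, selection indicator $R_i$, neighbour counts $K_i$ and selected neighbour counts $Y_i$. If $U_{1+s\lambda}h$ has polynomial growth and $0<s\le1$, then for some $C$ and $r$ not depending on the graph,
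\[
 \E\Bigl|\frac1n\sum_iR_iw_{j(i)}W_Nh(Y_i)-\frac1n\sum_ih(K_i)\Bigr|^2\le CN^{-s}\,\frac1n\sum_i\br{K_i}^r .
\]
Indeed, $R_i$ is independent of $Y_i$, each summand is correlated with at most $(\Delta+1)^2$ summands, and Lemma~\ref{lem:bv} bounds their biases and sizes. This covers degree statistics and autologistic pseudo-likelihood scores whenever they meet the growth condition. We claim only an upper bound here.

\section{Discussion}

The lower bounds are minimax statements over a class that includes misspecified populations and unbounded cluster sizes with finite moments. If the model is known to be correct, pairwise likelihood has the right target. If cluster sizes are bounded, exact inversion is root-$n$, although its variance can grow exponentially with the bound. Knowledge of the true cluster sizes would define a different experiment.

Theorem~\ref{thm:main} identifies the exponent, and leaves subpolynomial factors open. Its converse excludes a faster bound holding for all large $n$, and the moment order in its upper bound may depend on $s$. We have not found the exact critical probability for the logistic model. General continuous models, full network likelihoods and time series also remain open.

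\section{Conclusion}

The KL argument for IPW extends to clustered data once signed weights are placed on whole clusters. For categorical data, the cost of selection is described by one convex gauge of the model, and the weights \eqref{eq:weights} achieve the best possible exponent without knowledge of that gauge.

\appendix

\section{Setup and Notation}\label{app:setup}

Constants $C$, $c$, $b$ and $r$ may change between lines. A family of functions on $\N^J$ has \emph{polynomial growth} if it is bounded by a single $C\br k^r$. All bounds below are uniform over such a family.

Let $\cS$ be the space of smooth functions on $[0,\infty)^J$ for which all the seminorms
\[
 |f|_b=\max_{|\beta|\le b}\sup_x(1+|x|)^b|\partial^\beta f(x)|
\]
are finite. Functions of bounded support are dense in $\cS$. Dilations, and multiplication by a smooth function that is bounded together with its derivatives, are bounded in each seminorm.

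The functions $e_k(x)=e^{-|x|/2}L_k(x)$ form an orthonormal basis of $L^2([0,\infty)^J)$ and satisfy $|e_k|\le1=e_k(0)$. In one dimension,
\[
 xe_k=(2k+1)e_k-(k+1)e_{k+1}-ke_{k-1},\qquad
 e_k'=-\tfrac12e_k-\sum_{i<k}e_i,
\]
and $-(xe_k')'+\tfrac x4e_k=(k+\tfrac12)e_k$ \citep[Sections 5.1, 5.7 and 7.21]{szego}. The two recurrences give the first bound in
\begin{equation}\label{eq:basic}
 |e_k|_b\le C\br k^{2b},\qquad |(f,e_k)|\le C|f|_{b(r)}\br k^{-r}\quad\text{for every }r,
\end{equation}
where $(\cdot,\cdot)$ is the $L^2$ product. The second follows by repeatedly moving the differential operator onto $f$; boundary terms vanish because of the factor $x$. Hence $f=\sum_k(f,e_k)e_k$, with convergence in $\cS$.

To $h$ of polynomial growth we attach the continuous functional
\[
 H(f)=\sum_kh(k)(f,e_k),\qquad\text{so that}\quad H(e_k)=h(k).
\]
Since $\E[\binom Yi\mid K=k]=\binom kiw^{-i}$, we have $\E[L_Y(x)\mid K=k]=L_k(x/w)$. Equivalently,
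\begin{equation}\label{eq:key}
 \E[e_Y(wx)\mid K=k]=e^{-\lambda\cdot x/2}e_k(x).
\end{equation}

\begin{lem}\label{lem:criterion}
Let $h$ have polynomial growth and let $\mu\ge0$. Then $U_{1+\mu}h$ has polynomial growth if and only if
\begin{equation}\label{eq:criterion}
 |H(e^{\mu\cdot x/2}f)|\le C|f|_b
\end{equation}
for some $C,b$ and all $f\in\cS$ of bounded support. In that case $H(f)=H_\mu(e^{-\mu\cdot x/2}f)$ for a continuous functional $H_\mu$ on $\cS$.
\end{lem}

\begin{proof}
Put $v=1+\mu$. Suppose $g=U_vh$ has polynomial growth, with functional $G$, and set $H_\mu(f)=G(f(\cdot/v))$. By \eqref{eq:key}, $H_\mu(e^{-\mu\cdot x/2}e_k)=B_vg(k)=h(k)$. Expanding $f$ in the basis gives the representation of $H$, and hence \eqref{eq:criterion}.

Conversely, under \eqref{eq:criterion} the map $f\mapsto H(e^{\mu\cdot x/2}f)$ extends to a continuous $H_\mu$, and the representation holds by density. The function $g(y)=H_\mu(e_y(v\,\cdot))$ has polynomial growth by \eqref{eq:basic}, and $B_vg=h$ by \eqref{eq:key}.
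\end{proof}

\begin{lem}\label{lem:stable}
Let $F_0$ have derivatives of orders one to three bounded by $M$ on a compact convex set $\Theta$. Suppose $F_0(\theta)-F_0(\theta_0)\ge|\theta-\theta_0|^2/M$ with $\theta_0$ interior. There are $\eta,M'>0$, depending only on $M$ and $\Theta$, with the following property. If $\|\nabla F-\nabla F_0\|_{C^1}\le\eta$, then $F$ has a unique minimiser $\theta_1$, and
\[
 F(\theta)-F(\theta_1)\ge|\theta-\theta_1|^2/M',\qquad |\theta_1-\theta_0|\le M\sup|\nabla F-\nabla F_0| .
\]
If also $\nabla F(\theta_0)=0$, then $\theta_1=\theta_0$.
\end{lem}

\begin{proof}
With $t=|\theta-\theta_0|$, we have $F(\theta)-F(\theta_0)\ge t^2/M-t\sup|\nabla F-\nabla F_0|$. This gives the distance bound for every minimiser. The eigenvalues of $\nabla^2F_0(\theta_0)$ are at least $2/M$. For small $\rho$ and $\eta\le\rho/(2M)$, those of $\nabla^2F$ are thus at least $1/M$ on $\Theta\cap\{t\le\rho\}$. Strong convexity proves the claims on this set. Outside it, $F(\theta)-F(\theta_1)\ge t^2/(2M)\ge|\theta-\theta_1|^2/(8M)$.
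\end{proof}

\section{Assumptions}\label{app:assump}

\begin{assump}[Smoothness]\label{A:smooth}
The set $\Theta\subset\R^d$ is compact and convex with nonempty interior. The map $\theta\mapsto\ell_\theta(k)$ is smooth near $\Theta$. For each multi-index $\alpha$, including $0$, the family $\{\partial^\alpha_\theta\ell_\theta:\theta\in\Theta\}$ has polynomial growth.
\end{assump}

\begin{assump}[Identifiability]\label{A:ident}
There are laws $P_\theta$, $\theta\in\Theta$, with $\theta_{P_\theta}=\theta$, which for each $r$ lie in a common class $\cQ(r,M)$. There is a finite set $A\subset\N^J$ such that $\inf_{\theta\in\Theta,\,k\in A}P_\theta(k)>0$ and, for every $\theta$, the vectors $(1,\nabla\ell_\theta(k))$, $k\in A$, span $\R^{d+1}$.
\end{assump}

\begin{assump}[Prior]\label{A:prior}
The prior has a continuous positive density on $\Theta$.
\end{assump}

\begin{remark}\label{rem:ident}
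Assumption~\ref{A:ident} is needed only for lower bounds. It holds for a model that conditions on size if, at some size $k_0$, the model is injective in $\theta$ with nonsingular Fisher information. Take $P_\theta=p_\theta$ on $A=\{|k|=k_0\}$. Quadratic growth of the KL divergence follows from Taylor's theorem near the diagonal and from compactness away from it.
\end{remark}

\section{Geometry: Proof of Theorem~\ref{thm:geometry}}\label{app:geometry}

Assumption~\ref{A:smooth} gives $0\in\cT$. Let $\mu',\mu''\in\cT$, $t\in[0,1]$ and $0\le\mu\le\bar\mu:=t\mu'+(1-t)\mu''$. With $u=(\mu'-\mu'')\cdot x/2$,
\[
 e^{\mu\cdot x/2}=e^{-(\bar\mu-\mu)\cdot x/2}\,\frac{e^{tu}}{1+e^u}\,\bigl(e^{\mu'\cdot x/2}+e^{\mu''\cdot x/2}\bigr).
\]
The first two factors are bounded together with all their derivatives. Lemma~\ref{lem:criterion} gives $\mu\in\cT$.

For the converse, let $\mathcal C$ be the given set and let $\kappa(x)=\max_{\mu\in\mathcal C}\mu\cdot x$. Since $\mathcal C$ has interior, $e^{-\kappa/2}$ is integrable on the orthant. So $h(k)=(e^{-\kappa/2},e_k)$ is bounded, and $H(f)=\int e^{-\kappa/2}f$. Condition \eqref{eq:criterion} clearly holds for $\mu\in\mathcal C$.

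If $\mu\ge0$ lies outside $\mathcal C$, some $x$ has $\mu\cdot x>\kappa(x)$. As $\mathcal C$ is downward closed, we may replace $x$ by its positive part. Translate a nonnegative bump function along the ray through $x$. The left side of \eqref{eq:criterion} grows exponentially and the right side polynomially, so \eqref{eq:criterion} fails. In particular $h$ is not constant, since $U_{1+\mu}$ fixes constants.

The exponential family $p_\theta(k)\propto e^{\theta h(k)}/k!$, $|\theta|\le1$, therefore has $\cT=\mathcal C$. It satisfies Assumptions~\ref{A:smooth} and~\ref{A:ident}, with $P_\theta=p_\theta$ and with $A$ any two points at which $h$ differs. \qed

\section{Posterior Concentration: Proof of Theorem~\ref{thm:main}(i)}\label{app:upper}

\begin{lem}\label{lem:bv}
Let $h$ have polynomial growth. For all real $n\ge2$,
\begin{equation}\label{eq:bv}
 |W_nh(y)|\le C\sqrt n\,\epsilon_n\br y^r,\qquad |B_wW_nh(k)-h(k)|\le C\epsilon_n\br k^r
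\end{equation}
with $\epsilon_n=1/\log n$. If $0<s\le1$ and $U_{1+s\lambda}h$ has polynomial growth, the bounds hold with $\epsilon_n=n^{-s/2}$.
\end{lem}

\begin{proof}
Write $\phi_n(x)=\phi(\lambda\cdot x-\log n)$. By \eqref{eq:weights} and \eqref{eq:key},
\begin{equation}\label{eq:rep}
 W_nh(y)=H\bigl(\phi_ne^{\lambda\cdot x/2}e_y(w\,\cdot)\bigr),\qquad
 h(k)-B_wW_nh(k)=H\bigl((1-\phi_n)e_k\bigr).
\end{equation}
In the tame case, substitute $H(f)=H_{s\lambda}(e^{-s\lambda\cdot x/2}f)$. The multiplier $\phi_ne^{(1-s)\lambda\cdot x/2}$ and its derivatives are $O(n^{(1-s)/2})$. The multiplier $(1-\phi_n)e^{-s\lambda\cdot x/2}$ and its derivatives are $O(n^{-s/2})$. Now apply \eqref{eq:basic}.

In general, use the two multipliers with $s=0$. After division by $1+|x|$, they and their derivatives are $O(\sqrt n/\log n)$ and $O(1/\log n)$. Raising the order of the seminorm by one absorbs this division.
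\end{proof}

Apply the lemma to $h=\partial^\alpha\ell_\theta$ for $1\le|\alpha|\le d+2$. Since $Y\le K$, a bias--variance decomposition gives $\E|\partial^\alpha(\cL_n-\cL_Q)(\theta)|^2\le C\epsilon_n^2$, uniformly over $\Theta$ and $\cQ(r,M)$ for large $r$. The Sobolev inequality $\sup_\Theta|u|^2\le C\sum_{|\alpha|\le d}\int_\Theta|\partial^\alpha u|^2$ then yields
\begin{equation}\label{eq:unif}
 \E\|\nabla\cL_n-\nabla\cL_Q\|_{C^1}^2\le C\epsilon_n^2 .
\end{equation}

Let $\gamma=n^{-1/2}+\sup_\Theta|\nabla\cL_n-\nabla\cL_Q|$ and $t=|\theta-\theta_Q|$. By \eqref{eq:class},
\[
 t^2/M-\gamma t\le\cL_n(\theta)-\cL_n(\theta_Q)\le Ct^2+\gamma t .
\]
The prior integral of $\exp[-n\{\cL_n(\theta)-\cL_n(\theta_Q)\}]$ over $t\le1/(n\gamma)$ is therefore at least $c(n\gamma)^{-d}$. For $R\ge2M$, its integral over $t>R\gamma$ is at most $Cn^{-d/2}e^{-R^2n\gamma^2/(4M)}$. Hence
\[
 \Pi_n(t>R\gamma)\le C(\sqrt n\gamma)^de^{-R^2n\gamma^2/(4M)} .
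\]
Since $\sqrt n\gamma\ge1$, this tends to zero uniformly as $R\to\infty$. By \eqref{eq:unif}, $\gamma=O_P(\epsilon_n)$ uniformly over the class, which completes the proof. \qed

\section{Lower Bound: Proof of Theorem~\ref{thm:main}(ii)}\label{app:lower}

Suppose a procedure attains $\epsilon_n=n^{-s/2}$, $s>0$, with moment order $r$. We may increase $r$, and then keep it fixed. We show that $s\le1$ and that $s'\lambda\in\cT$ for all $s'\in(0,s)$. These two facts give $s\le s_*$.

Let $H^\theta$ be the vector of functionals attached to $\nabla\ell_\theta-\nabla\ell_\theta(0)$, and write $f_\lambda=e^{-\lambda\cdot x/2}f$. Steps 1--3 prove that
\begin{equation}\label{eq:dual}
 |H^\theta(f)|\le Cn^{-s/2}\bigl(|f|_b+\sqrt n\,|f_\lambda|_b\bigr)
 \qquad(\theta\in\Theta,\ f\in\cS,\ n\ge1).
\end{equation}

\medskip\noindent\textbf{Step 1: a base law.}
Let $\nu(k)\propto\br k^{-r-J-1}$ be a probability law. By Assumption~\ref{A:ident}, there is a signed measure $c_\theta$ on $A$ with the same mass and the same integral of $\nabla\ell_\theta$ as $\nu$. The solution of minimum Euclidean norm is continuous in $\theta$, and hence bounded. For interior $\theta$ put
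\[
 Q_0=P_\theta+\eta(\nu-c_\theta).
\]
For small $\eta>0$, this is a probability law with $Q_0\ge\eta\nu$ and $\nabla\cL_{Q_0}(\theta)=0$. By Lemma~\ref{lem:stable}, it lies in some $\cQ(r,M)$ with target $\theta$. Neither $\eta$ nor $M$ depends on $\theta$.

Let $G_0$ be the law of $Y$ under $Q_0$. If $k_j=\lfloor w_jy_j\rfloor$, then $y_j$ is a mode of $\operatorname{Bin}(k_j,1/w_j)$. Thus
\begin{equation}\label{eq:base}
 G_0(y)\ge\eta\,\nu(k)\prod_j(k_j+1)^{-1}\ge c\br y^{-r-2J-1}.
\end{equation}

\medskip\noindent\textbf{Step 2: perturbations.}
For real $f\in\cS$, let $a(k)=(f,e_k)-f(0)\mathbf 1\{k=0\}$. It has total mass zero, and $\sum_ka(k)\nabla\ell_\theta(k)=H^\theta(f)$. By \eqref{eq:key},
\[
 \sum_k(f,e_k)\,\E[e_Y(x)\mid K=k]=f_\lambda(x/w).
\]
Comparing Laguerre coefficients shows that the image of $a$ under selection is
\[
 a'(y)=(f_\lambda(\cdot/w),e_y)-f_\lambda(0)\mathbf 1\{y=0\}.
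\]
For large $b$, \eqref{eq:basic} and \eqref{eq:base} give
\[
 |a|\le C|f|_b\,\nu,\qquad \sum_y\frac{a'(y)^2}{G_0(y)}\le C|f_\lambda|_b^2 .
\]

Suppose $|f|_b+\sqrt n|f_\lambda|_b\le c_0$ for a small constant $c_0$. Then $Q_t=Q_0+ta$ is a probability law for $0\le t\le1$. By Lemma~\ref{lem:stable}, its risk has a unique minimiser $\theta_t$, which is therefore continuous in $t$. Moreover, $Q_t$ belongs to a fixed class $\cQ(r,M')$ whenever $\theta_t$ is interior. The $\chi^2$ divergence between the laws of $(Y_1,\dots,Y_n)$ under $Q_t$ and $Q_0$ is at most $e^{Cc_0^2}-1$. We choose $c_0$ so that their total variation distance is at most $1/4$.

\medskip\noindent\textbf{Step 3: two-point comparison.}
Choose $R$ such that, for all large $n$ and throughout $\cQ(r,M')$, the procedure puts expected mass at least $3/4$ within $R\epsilon_n$ of the target. Suppose $\theta$ is more than $3R\epsilon_n$ from the boundary of $\Theta$. If $|\theta_t-\theta|=3R\epsilon_n$ for some $t$, the ball of radius $R\epsilon_n$ about $\theta$ has expected mass at least $3/4$ under $Q_0$ and at most $1/4$ under $Q_t$. This contradicts Step 2.

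By continuity, $|\theta_1-\theta|<3R\epsilon_n$. Hence $\nabla\cL_{Q_1}(\theta_1)=0$, and
\[
 |H^\theta(f)|=|\nabla\cL_{Q_1}(\theta)|\le C\epsilon_n .
\]
Homogeneity in $f$ gives \eqref{eq:dual} for these $\theta$ and large $n$. Every point of $\Theta$ is within $C\epsilon_n$ of such a $\theta$, and $\theta\mapsto H^\theta(f)$ has Lipschitz constant at most $C|f|_b$ for large $b$. So \eqref{eq:dual} holds on all of $\Theta$. The finitely many remaining $n$ are absorbed into $C$.

\medskip\noindent\textbf{Step 4: summing over slabs.}
If $s>1$, letting $n\to\infty$ in \eqref{eq:dual} makes $\nabla\ell_\theta$ constant in $k$, contrary to Assumption~\ref{A:ident}. So $s\le1$.

Fix $s'\in(0,s)$. Put $\psi_0=\phi(\lambda\cdot x)$ and $\psi_i=\phi(\lambda\cdot x-i)-\phi(\lambda\cdot x-i+1)$ for $i\ge1$. These functions sum to one, and $\psi_i$ is supported in $|\lambda\cdot x-i|\le1$. For $f$ of bounded support, let
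\[
 f_i=\psi_i\,e^{s'(\lambda\cdot x-i)/2}f .
\]
For every $b$ we have $|f_i|_b\le C|f|_b$ and $|(f_i)_\lambda|_b\le Ce^{-i/2}|f|_b$. Taking $n=\lceil e^i\rceil$ in \eqref{eq:dual} gives
\[
 \sup_\theta|H^\theta(f_i)|\le Ce^{-si/2}|f|_b .
\]

By Assumption~\ref{A:smooth}, for every $N$ the $C^N(\Theta)$ norm of $\theta\mapsto H^\theta(f_i)$ is at most $C|f|_{b(N)}$, uniformly in $i$. On a compact convex set with nonempty interior,
\[
 \|u\|_{C^j}\le C\|u\|_{C^0}^{1-j/N}\|u\|_{C^N}^{j/N}\qquad(0\le j\le N)
\]
\citep[Appendix A]{hormander}. Given $\alpha$, choose $N$ so that $s'':=s(1-|\alpha|/N)>s'$. Then
\[
 \bigl|\partial_\theta^\alpha H^\theta(e^{s'\lambda\cdot x/2}f)\bigr|
 \le\sum_ie^{s'i/2}|\partial_\theta^\alpha H^\theta(f_i)|
 \le C|f|_{b'}\sum_ie^{-(s''-s')i/2}\le C|f|_{b'}
\]
for some $b'$. Since $U_{1+s'\lambda}$ fixes constants, Lemma~\ref{lem:criterion} gives $s'\lambda\in\cT$. \qed

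\section{Normality and Plug-in Weights: Proofs of Theorems~\ref{thm:normal} and~\ref{thm:plugin}}\label{app:plugin}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Choose $s>1$ with $s\lambda\in\cT$, and let $h=\nabla\ell_{\theta_Q}$. By \eqref{eq:rep} and the proof of Lemma~\ref{lem:criterion},
\[
 (U_wh-W_nh)(y)=H_{s\lambda}\bigl((1-\phi_n)e^{-(s-1)\lambda\cdot x/2}e_y(w\,\cdot)\bigr)=O(n^{-(s-1)/2})\br y^r .
\]
By \eqref{eq:rep} again, this difference has mean $O(n^{-s/2})$. So
\[
 \sqrt n\,\nabla\cL_n(\theta_Q)=-n^{-1/2}\sum_iU_wh(Y_i)+o_P(1)\xrightarrow d\mathcal N(0,\Omega).
\]
By \eqref{eq:unif} and Lemma~\ref{lem:stable}, $\hat\theta_n$ is consistent and $\nabla^2\cL_n\to\nabla^2\cL_Q$ uniformly in probability. Expanding $\nabla\cL_n(\hat\theta_n)=0$ gives the first claim.

Along any subsequence on which these convergences are almost sure, $n\{\cL_n(\hat\theta_n+u/\sqrt n)-\cL_n(\hat\theta_n)\}$ tends to $u^\top Iu/2$. By Lemma~\ref{lem:stable} it is eventually at least $|u|^2/M'$ on its domain. Dominated convergence of the posterior densities proves the second claim.
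\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
Condition on $\hat w$, and suppose $\delta=|\hat w-w|$ is small. Hats denote quantities computed with $\hat w$. We have $\hat\lambda\cdot x=\{1+O(\delta)\}\lambda\cdot x$ on the orthant, so
\[
 \widehat W_nh(y)=H_{s\lambda}\bigl(\hat\phi_ne^{(\hat\lambda-s\lambda)\cdot x/2}e_y(\hat w\,\cdot)\bigr)=O(n^{(1-s)/2+C\delta})\br y^r .
\]
Let $v=\hat w/w$ and $F_v(x)=e^{(v-1-s\lambda)\cdot x/2}e_k(vx)$. The identity $\E[L_Y(\hat wx)\mid K=k]=L_k(vx)$ gives
\[
 B_w\widehat W_nh(k)-h(k)=H_{s\lambda}\bigl(\hat\phi_n(F_v-F_1)\bigr)-H_{s\lambda}\bigl((1-\hat\phi_n)F_1\bigr).
\]
For $v$ near $1$ we have $v-1\le s\lambda$, so each seminorm of $\nabla_vF_v$ grows polynomially in $k$. The first term is thus $O(\delta)\br k^r$, and the second is $O(n^{-s/2+C\delta})\br k^r$.

Finally, $n^{-s/2+C\delta}=O(n^{-s/2}+\delta)$. This is clear when $\delta\le1/\log n$. Otherwise, for small $\delta$, the left side is at most $n^{-s/4}=O(\delta)$. So \eqref{eq:bv} holds with $\epsilon_n=n^{-s/2}+\delta$, and the argument of Appendix~\ref{app:upper} applies.
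\end{proof}

\section{Categorical Models: Proofs of Theorems~\ref{thm:dm}--\ref{thm:latent}}\label{app:examples}

For $\delta>0$ and $0<\vartheta\le\pi/2$, let $\Sigma(\delta,\vartheta)=\{-\delta+\rho e^{i\psi}:\rho\ge0,\ |\psi|\le\vartheta\}$.

\begin{lem}\label{lem:sector}
Suppose $h$ is holomorphic near $\Sigma(\delta,\vartheta)^J$ and polynomially bounded on it. There is $\kappa(\vartheta)>0$, with $\kappa(\pi/2)=1$, such that $U_{1+\mu}h$ has polynomial growth whenever $\max_j\mu_j\le\kappa(\vartheta)$.
\end{lem}

\begin{proof}
Write $h(z)=h_0(z)\prod_j(z_j+\delta+1)^N$, with $N$ so large that $h_0=O(\prod_j(1+|z_j|)^{-2})$. Cauchy's formula in each variable expresses $h_0(k)$ as the integral of $\prod_j(k_j-z_j)^{-1}$ against a finite complex measure on $(\partial\Sigma)^J$. For $z=-\delta+\rho e^{\pm i\vartheta}$ and $\zeta=\pm ie^{\mp i\vartheta}$,
\[
 \frac1{k-z}=\zeta\int_0^\infty(e^{-u\zeta})^k\,e^{u\zeta z}\,du,\qquad |e^{u\zeta z}|=e^{-u\delta\sin\vartheta}.
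\]
So $h_0(k)=\int t^k\,m(dt)$ for a finite complex measure $m$, where each $t_j$ has the form $e^{-u\zeta}$.

In one coordinate, with $v=1+\mu$, the operator $U_v$ maps $t^k$ to $(1-v+vt)^y$. Differentiating in $t$ shows that it maps $\binom kit^k$ to $\binom yi(vt)^i(1-v+vt)^{y-i}$. The functions $\binom ki$ span the polynomials. It therefore suffices that $|1-v+vt|\le1$, or equivalently that $\mu|1-t|^2\le1-|t|^2$.

When $\vartheta=\pi/2$, we have $t\in(0,1]$, and this holds for $\mu\le1$. In general $|t|=e^{-u\sin\vartheta}$ and $|1-t|\le\min(u,2)$, so it holds for $\mu\le(1-e^{-4\sin\vartheta})/4$.
\end{proof}

\begin{lem}\label{lem:entire}
If $U_{1+\mu}h$ has polynomial growth and $\mu_j>1$, the restriction of $h$ to the $j$th axis extends to an entire function $\tilde h$ with $|\tilde h(z)|\le C\exp(C|\operatorname{Re}z|+\frac\pi2|\operatorname{Im}z|)$.
\end{lem}

\begin{proof}
Let $g$ be the restriction of $U_{1+\mu}h$ to the axis, let $v=1+\mu_j>2$, and let $\Delta$ be the forward difference. Newton's formula for $g$ shows that, on the axis, $h(k)=\sum_i\binom kic_i$, where
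\[
 c_i=v^{-i}\Delta^ig(0)=O\bigl(\br i^r(2/v)^i\bigr).
\]
Put $\tilde h(z)=\sum_i\binom zic_i$ and fix $\rho\in(2/v,1)$. Cauchy's estimate for $(1+t)^z$ on $|t|=\rho$ gives $|\binom zi|\le\rho^{-i}\exp(C|\operatorname{Re}z|+\frac\pi2|\operatorname{Im}z|)$, which proves the claim.
\end{proof}

We also use Carlson's theorem \citep[Section 9.2]{boas}. It states that a function holomorphic and of exponential type on $\operatorname{Re}z\ge0$ is identically zero if it vanishes on $\N$ and is $O(e^{c|z|})$ on the imaginary axis for some $c<\pi$.

\begin{proof}[Proof of Theorem~\ref{thm:dm}]
Put $\theta_+=\sum_j\theta_j$. In a cluster of size two, the indicators of type $j$ have mean $\theta_j/\theta_+$ and correlation $1/(1+\theta_+)$. These determine $\theta$ smoothly, so Remark~\ref{rem:ident} applies. With $\Psi$ the digamma function,
\[
 \partial_j\ell_\theta(k)=\Psi(\theta_j+k_j)-\Psi(\theta_j)-\Psi(\theta_++|k|)+\Psi(\theta_+).
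\]
This expression and its $\theta$-derivatives are holomorphic and polynomially bounded on $\Sigma(\delta,\pi/2)^J$ for small $\delta$, uniformly over $\Theta$. Lemma~\ref{lem:sector} gives $[0,1]^J\subset\cT$.

On the $j$th axis, the score for $\theta_i$, $i\ne j$, is $\Psi(\theta_+)-\Psi(\theta_++k)$. If a tame $\mu$ had $\mu_j>1$, Lemma~\ref{lem:entire} and Carlson's theorem would make this function entire. It has a pole at $-\theta_+$, so $\cT=[0,1]^J$. The rates follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logit}]
In this proof $\sigma(u)=1/(1+e^{-u})$. For type $j=(v_j,o_j)$, let $\varepsilon_j=2o_j-1$ and $f_j(u)=-\log\sigma\{\varepsilon_j(v_j^\top\beta+u)\}$. Up to a factor free of $\theta$, the likelihood is $Z_\theta(k)$, where
\[
 Z_\theta(z)=\frac1{\sqrt{2\pi}\,\tau}\int_\R e^{-F(u)}\,du,\qquad F(u)=\frac{u^2}{2\tau^2}+\sum_jz_jf_j(u).
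\]
This is an entire function of $z\in\mathbb C^J$.

\emph{Identifiability.} Pairs with a common covariate $v$ determine $m_i=\E\,\sigma(v^\top\beta+\tau\xi)^i$ for $i=1,2$, where $\xi\sim\mathcal N(0,1)$. For each $\tau$, $m_1$ increases strictly from $0$ to $1$ with $v^\top\beta$. Along a level curve of $m_1$,
\[
 dm_2/d\tau=2\,\E\sigma'\cdot\operatorname{Cov}_*(\sigma,\xi)>0,
\]
where the covariance is under the law of $\xi$ tilted by $\sigma'$. Thus $(v^\top\beta,\tau)\mapsto(m_1,m_2)$ is injective with nonsingular Jacobian. The covariates span, so Remark~\ref{rem:ident} applies.

\emph{Upper bound on the gauge.} We show that $Z_\theta$ has no zeros on $\Sigma(\delta,\delta)^J$ for small $\delta$. All constants are uniform in $\theta$ and $z$. Put $a_j=|z_j+\delta|$, so that $|z_j-a_j|\le\delta(1+a_j)$. Let $V$ be $F$ with each $z_j$ replaced by $a_j$. It is real and strictly convex; call its minimiser $u_*$.

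The function $f_j''(u)=\frac14\cosh^{-2}\{(v_j^\top\beta+u)/2\}$ and its logarithmic derivative are bounded on $|\operatorname{Im}u|\le1$. Also $V''\ge\tau^{-2}$. Hence
\begin{equation}\label{eq:second}
 F''(u+\zeta)=V''(u)\{1+O(\delta+|\zeta|)\}\qquad(u\in\R,\ \zeta\in\mathbb C,\ |\zeta|\le1).
\end{equation}

Next we claim that $\sum_ja_j|f_j'(u_*)|\le CV''(u_*)$. Suppose $u_*\ge0$; the other case is symmetric. If $\varepsilon_j=1$, then
\[
 |f_j'(u_*)|=f_j''(u_*)/\sigma(v_j^\top\beta+u_*)\le Cf_j''(u_*).
\]
The equation $V'(u_*)=0$ bounds the sum over $\varepsilon_j=-1$ by the sum over $\varepsilon_j=1$, which proves the claim. Consequently $F'(u_*)=\sum_j(z_j-a_j)f_j'(u_*)=O(\delta)V''(u_*)$.

By \eqref{eq:second}, $F'(u_*+\zeta)=V''(u_*)\{\zeta+O(\delta)\}$ on $|\zeta|=\sqrt\delta$. Rouch\'e's theorem gives a zero $u_0$ of $F'$ within $\sqrt\delta$ of $u_*$. Integrating \eqref{eq:second} twice gives, for real $t$,
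\[
 F(u_0+t)-F(u_0)=\{1+O(\sqrt\delta)\}V_0(t),\qquad V_0(t)=V(u_*+t)-V(u_*).
\]
Convexity and $V_0(0)=0$ imply $\int e^{-cV_0}\le c^{-1}\int e^{-V_0}$ for $0<c\le1$. We shift the contour to $u_0+\R$, which the Gaussian factor permits. The integrand, divided by $e^{-F(u_0)}$, differs from $e^{-V_0}$ by at most $C\sqrt\delta\,e^{-V_0/2}$. Therefore
\[
 \int_\R e^{-F}=e^{-F(u_0)}\{1+O(\sqrt\delta)\}\int_\R e^{-V_0}\ne0 .
\]

A $\theta$-derivative of any order multiplies $e^{-F}$ by a function that is holomorphic in the strip and polynomially bounded in $z$ and $u$. We have $|u_*|\le\tau^2\sum_ja_j$. Since $V_0(t)\ge t^2/(2\tau^2)$, we also have $\int|t|^be^{-V_0/2}\le C\int e^{-V_0/4}\le4C\int e^{-V_0}$. The same contour thus shows that each $\partial^\alpha_\theta Z_\theta/Z_\theta$ is polynomially bounded on $\Sigma(\delta,\delta)^J$. So is each derivative of $\log Z_\theta$ of positive order.

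Together with $-C|k|\le\log Z_\theta(k)\le0$, from Jensen's inequality, this verifies Assumption~\ref{A:smooth}. Lemma~\ref{lem:sector} then gives $\gauge\mu\le C\max_j\mu_j$.

\emph{Lower bound on the gauge.} Fix $j$ and $\theta$. Let $\rho=e^{-f_j(u)}\in(0,1)$ with $u\sim\mathcal N(0,\tau^2)$, and let $Z(z)=\E\rho^z$. This function is entire, and is bounded by one on $\operatorname{Re}z\ge0$. On the $j$th axis the intercept score is $\varepsilon_jk\{1-Z(k+1)/Z(k)\}$.

Suppose a tame $\mu$ has $\mu_j>1$, and take the extension $\tilde h$ of this score from Lemma~\ref{lem:entire}. Since $\tilde h(0)=0$, the function $R(z)=1-\varepsilon_j\tilde h(z)/z$ is entire of exponential type. Carlson's theorem, applied to $z\{Z(z+1)-R(z)Z(z)\}$, gives $Z(z+1)=R(z)Z(z)$ on $\mathbb C$.

If $Z(z_0)=0$, it follows that $\E[\rho^{z_0}\rho^i]=0$ for all $i\in\N$. This is impossible, because a nonzero finite complex measure on $[0,1]$ has a nonzero moment. Hence neither $Z$ nor $R$ has zeros, and Hadamard's factorisation gives $R(z)=e^{c+c'z}$. But $R(k)=\E\rho^{k+1}/\E\rho^k$ lies in $(0,1)$, and it increases strictly by the Cauchy--Schwarz inequality. No geometric sequence does this. Thus $\cT\subset[0,1]^J$.
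\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
All $\theta$-derivatives of positive order are bounded, and Remark~\ref{rem:ident} applies at size one. With $\rho=q/(1-q)$, the score is $\chi(k_1-k_2)$, where
\[
 \chi(i)=\frac{\rho^i-1}{\theta\rho^i+1-\theta}
\]
is bounded and nonconstant on $\mathbb Z$. Suppose the score equals $B_vg$, with $v_1>1$ and $|g(y)|\le C\br y^r$. Differencing $b$ times in the first coordinate gives
\[
 \Delta^b\chi(k_1-k_2)=v_1^{-b}\,B_v(\Delta_1^bg)(k).
\]
By unimodality, the first difference of the $\operatorname{Bin}(m,1/v_1)$ mass function has $\ell^1$ norm $O(m^{-1/2})$. Writing a binomial law as a convolution of $b$ others, its $b$th difference has norm $O(m^{-b/2})$. Summation by parts gives $|\Delta^b\chi(k_1-k_2)|\le C\br k^rk_1^{-b/2}$.

Take $b>2r$ and let $k_1\to\infty$ with $k_1-k_2$ fixed. Then $\Delta^b\chi=0$ on $\mathbb Z$, so $\chi$ is a polynomial, which is a contradiction. The case $v_2>1$ is symmetric. Hence $\cT=\{0\}$, and Theorem~\ref{thm:main} gives the remaining claims.
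\end{proof}

\section{Continuous Data: Proof of Theorem~\ref{thm:lmm}}\label{app:lmm}

\noindent\textbf{Construction.} Consider the one-type problem with weight $\bar w$ and $h_0(k)=\mathbf 1\{k=0\}$, and put $g_n=W_nh_0$. The function $U_{1+\mu}h_0(y)=(-\mu)^y$ is bounded for $\mu\le1$. So \eqref{eq:bv} holds for $h_0$ with $\epsilon_n=n^{-s_*/2}$.

Define a linear functional $\Lambda_n$ on polynomials by $\Lambda_n\{(1-\bar wz)^y\}=g_n(y)$ for $y\in\N$. Averaging over a binomial $y$ gives $\Lambda_n\{(1-z)^k\}=B_{\bar w}g_n(k)$. For a function $h$ of clusters, let $h^\sharp(S)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}h(S')$, where subsets are sets of individuals. For an observed cluster $\mathbf y$, set
\begin{equation}\label{eq:cont}
 \widetilde W_nh(\mathbf y)=\sum_{S\subset\mathbf y}\Lambda_n(z^{|S|})\,h^\sharp(S)\prod_{x\in S}w(x).
\end{equation}
The posterior is proportional to $\Pi(d\theta)\exp\sum_i\widetilde W_n\ell_\theta(\mathbf y_i)$.

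\medskip\noindent\textbf{Upper bound.} For a cluster $\mathbf x$ of size $k$, define
\[
 P_h(z;\mathbf x)=\sum_{S\subset\mathbf x}z^{|S|}h^\sharp(S)=\sum_{S\subset\mathbf x}z^{|S|}(1-z)^{k-|S|}h(S).
\]
Suppose that
\begin{equation}\label{eq:disc}
 \sup_{|1-z|\le1}|P_h(z;\mathbf x)|\le C\br{\mathbf x}^r .
\end{equation}
Then $P_h=\sum_{i\le k}a_i(1-z)^i$, with $a_0=h(\mathbf x)$ and $|a_i|\le C\br{\mathbf x}^r$ by Cauchy's estimate. The conditional mean of \eqref{eq:cont} given $\mathbf x$ is $\Lambda_nP_h=\sum_ia_iB_{\bar w}g_n(i)$. This gives the bias bound in \eqref{eq:bv}.

For the size bound, form $\mathbf y'$ by keeping each $x\in\mathbf y$ independently with probability $w(x)/\bar w$. Then \eqref{eq:cont} is the average over $\mathbf y'$ of
\[
 \Lambda_n\{P_h(\bar wz;\mathbf y')\}=\sum_ia_i(\mathbf y')g_n(i).
\]
So both bounds in \eqref{eq:bv} hold. Appendix~\ref{app:upper} therefore applies once \eqref{eq:disc} is checked for $h=\partial^\alpha\ell_\theta$, $\alpha\ne0$.

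Put $\varepsilon_i=o_i-v_i^\top\beta$, $m=\sum_i\varepsilon_i\tilde v_i$, $A_0=\sigma^2D^{-1}$ and $A=A_0+\sum_i\tilde v_i\tilde v_i^\top$. Then
\[
 -2\ell_\theta(\mathbf x)=k\log(2\pi\sigma^2)+\log\frac{\det A}{\det A_0}+\frac{\sum_i\varepsilon_i^2-m^\top A^{-1}m}{\sigma^2}.
\]
Each derivative of positive order is a polynomial in the entries of $\sum_i(1,x_i)(1,x_i)^\top$, with coefficients bounded on $\Theta$, multiplied by a nonnegative integer power of $\det A_0/\det A$. For $\xi\sim\mathcal N(0,A_0^{-1})$,
\[
 (\det A_0/\det A)^{1/2}=\E\prod_i\exp\{-(\tilde v_i^\top\xi)^2/2\}.
\]
Using independent copies of $\xi$, that power is an average of products $\prod_it_i$ with $t_i\in(0,1]$.

Expand the polynomial as a sum over tuples of individuals. A tuple with index set $I$ contributes a multiple of $S\mapsto\mathbf 1\{I\subset S\}\prod_{i\in S}t_i$. The associated polynomial is
\[
 \prod_{i\in I}zt_i\,\prod_{i\notin I}\{(1-t_i)(1-z)+t_i\},
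\]
whose modulus is at most $2^{|I|}$ on the disc. The tuples have bounded length, and their coefficients have absolute sum at most $C\br{\mathbf x}^r$. This proves \eqref{eq:disc}.

\medskip\noindent\textbf{Lower bound.} Suppose a procedure attains $n^{-s/2}$. Fix $x$ with $w(x)>1$, and identify $k\in\N$ with the cluster of $k$ copies of $x$. Let $P$ be the law of a cluster of size two whose free covariates are independent and uniform on a cube, and whose outcomes follow the model at an interior parameter. The conditional means and covariances are an injective linear function of $\theta$, so $\cL_P$ grows quadratically about that parameter.

Take $\nu$ as in Appendix~\ref{app:lower} with $J=1$, and put $Q_0=(1-\eta)P+\eta\nu$. For small $\eta$, Lemma~\ref{lem:stable} shows that $Q_0$ satisfies \eqref{eq:class} with an interior target $\theta$. Also \eqref{eq:base} holds, because $Q_0\ge\eta\nu$. Steps 2 and 3 of Appendix~\ref{app:lower} now give \eqref{eq:dual} at this one $\theta$, with $\lambda=w(x)-1$. Step 4, with $\alpha=0$, gives $s\le1$ and shows that $U_{1+s'\lambda}\nabla\ell_\theta$ has polynomial growth on these clusters for every $s'\in(0,s)$.

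With $c=\tilde v^\top D\tilde v>0$ and $\varepsilon=o-v^\top\beta$, the score for $D_{11}$ on these clusters is
\[
 -\frac k{2(\sigma^2+kc)}+\frac{k^2\varepsilon^2}{2(\sigma^2+kc)^2}.
\]
This nonconstant function is bounded on $\operatorname{Re}k\ge0$ and has a pole at $-\sigma^2/c$. Lemma~\ref{lem:entire} and Carlson's theorem force $s'\{w(x)-1\}\le1$. Letting $s'\uparrow s$ and $w(x)\to\bar w$ gives $s\le s_*$. \qed

\end{document}
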